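# Stochastic-Adversarial Channels: How Little Transmitter Feedback Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback to the transmitter can raise the capacity of a binary erasure channel (BEC) or binary symmetric channel (BSC) that is also jammed by an online, snooping adversary. We determine, up to constant factors, how much uncoded feedback this gain requires. The receiver is passive and the encoder has private randomness. The rate is fixed strictly between the open-loop converse of Suresh, Ruzomberka and Love and the capacity with perfect feedback.

Suppose the transmitter sees the $n$ received symbols through a memoryless link of strength $\Delta\le 1/2$, where $\Delta$ is a Le Cam divergence that may vanish with $n$. Then the best error probability is $e^{-\Theta(n\Delta)}$, up to constant prefactors. For erasures, this assumes that the link separates an erasure equally well from both bits. If she may instead read $T$ received symbols of her choice, with $T$ at most a small multiple of $n$, the best error probability is likewise $e^{-\Theta(T)}$. Thus $\Theta(\log(1/P_e))$ symbols of feedback are necessary and sufficient for a small error probability $P_e$, at every large enough blocklength.

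## I. Introduction

Feedback does nothing for the capacity of a memoryless channel, but it can do a great deal against a jammer. Suresh, Ruzomberka and Love [1] study a model with both kinds of noise. Alice sends $n$ bits to Bob over a BEC($q$) or BSC($q$). An online adversary, Calvin, erases or flips up to $pn$ of them while snooping on Bob's reception.

For erasures they prove that the capacity is $(1-2p)^+(1-q)$ without transmitter feedback, and $(1-p)(1-q)$ when Alice sees every received symbol perfectly. For bit-flips without transmitter feedback, they prove an upper bound that vanishes at $p=1/4$.

This paper asks how far the assumption of perfect feedback can be weakened, and how much feedback the open-loop converses can withstand. Our setting departs from the closed-loop model of [1] in two respects:

- **Weak feedback.** Alice sees Bob's reception through a noisy link whose quality may decay with $n$, or she reads only a few received symbols. She may learn only a constant number of bits over the whole block.
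- **No common view.** Bob sends nothing and does not know what Alice has seen. Retransmission schemes rely on the two parties agreeing about what was lost, so they cannot be used directly.

Our contributions are as follows. They concern stochastic encoders and fixed rates strictly between the open-loop converse of [1] and the perfect-feedback capacity.

- For a link of strength $\Delta\le1/2$, the best error probability is $e^{-\Theta(n\Delta)}$ up to constant prefactors. The constants are uniform over links. For erasures, the link must separate an erasure equally well from both bits.
- For such links there is therefore an all-or-nothing threshold. If $n\Delta\to\infty$, however slowly, the perfect-feedback capacity is achieved. If $n\Delta$ stays bounded, the converses of [1] remain valid.
- With $T$ noiseless, adaptively chosen reads of the output, where $T$ is at most a small multiple of $n$, the best error probability is $e^{-\Theta(T)}$ in the same sense.

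Online adversaries without transmitter feedback are studied in [3]–[6]. Our converse adapts the attacks of [1], [3], [4]. For $q=0$, the bit-flip capacity with perfect feedback is due to Berlekamp [7] and Zigangirov [8]. A cut-off at $p=1/3$ for $q>0$ was guessed in [9], and the study of the model is continued in [2]. We include the corresponding upper bound (Theorem 4) to show that our range of rates cannot be extended, and claim no novelty for it.

Limited feedback is studied in [10]–[12]. There Bob computes the feedback, it arrives without noise, and decoding must have zero error. The closest result is that of Gupta, Guruswami and Zhang [11]: $O(\log n)$ such bits give positive rate for all $p<1/3$, and $\Omega(\log n)$ are needed beyond $p=1/4$. By allowing a small error probability, we reach every rate below capacity with a number of uncoded symbols that does not grow with $n$. Passive noisy feedback has been used to improve error exponents on the ordinary BSC [13], and adversarially corrupted active feedback is treated in [14].

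Our code borrows several ideas: fresh keys during transmission [5], hashing to prune a list [15], hashing a hash to shorten it [16], and balancing the weights of competing hypotheses [7], [17].

## II. Channel Models

We write bits as $\pm1$ and an erasure as $0$. At time $i$, Alice sends $X_i\in\{\pm1\}$. Calvin knows the code, $X^i=(X_1,\dots,X_i)$ and $Y^{i-1}$. He produces $Z_i$, possibly at random, and may have $Z_i\ne X_i$ at most $pn$ times. The two channels of [1] are:

- **BEC($q$)-ADV($p$)-FS.** Here $Z_i\in\{X_i,0\}$. Bob receives $Y_i=0$ with probability $q$, and $Y_i=Z_i$ otherwise. We assume $0<p<1$ and $0\le q<1$.
- **BSC($q$)-ADV($p$)-FS.** Here $Z_i\in\{\pm1\}$. Bob receives $Y_i=-Z_i$ with probability $q$, and $Y_i=Z_i$ otherwise. We assume $0<p<1/3$ and $0\le q<1/2$.

We add one of two kinds of transmitter feedback. A *link* is a memoryless channel $F$ with a finite output alphabet: Alice receives $V_i\sim F_{Y_i}$ before she chooses $X_{i+1}$. With *$T$ probes*, Alice may instead read at most $T$ already received symbols exactly, choosing them adaptively. Bob sees only $Y^n$.

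*Notation and Definitions:* The message $U$ is uniform on $\lceil2^{nR}\rceil$ values. Alice has private randomness and shares none with Bob. The error probability of a code is the maximum over messages and over Calvin's strategies. Its infimum over codes is $P^*(n,R,F)$ for a link and $P^*_{\rm pr}(n,R,T)$ for probes. We write $h_2$ for binary entropy and $x\star y=x(1-y)+y(1-x)$.

The Le Cam divergence of two distributions is
$$\delta(P_+,P_-)=\frac12\sum_v\frac{(P_+(v)-P_-(v))^2}{P_+(v)+P_-(v)}\in[0,1].$$
For bit-flips, put $\underline\Delta=\overline\Delta=\delta(F_{+1},F_{-1})$. For erasures, let $\underline\Delta$ and $\overline\Delta$ be the smaller and the larger of $\delta(F_{+1},F_0)$ and $\delta(F_{-1},F_0)$. When the two agree, their common value is the *strength* $\Delta$.

For example, a link that reveals each symbol with probability $s$ has strength $s$. A BSC link with crossover probability $1/2-\zeta$ has strength $4\zeta^2$.

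We use two elementary lemmas.

**Lemma 1.** *Let $\delta=\delta(P_+,P_-)$.*

*(a) If $\delta>0$, there is a function $f$ with $\mathbb E_{P_\pm}f=\pm1$, $|f|\le1/\delta$ and $\mathbb E_{P_\pm}f^2\le2/\delta$.*

*(b) If $\delta<1$, there is a distribution $\tilde P$, supported where both $P_\pm$ are positive, with $\sum_v\tilde P(v)^2/P_\pm(v)\le(1-\delta)^{-2}$.*

*Proof.* Write $P_\pm=\bar P(1\pm d)$ with $\bar P=(P_++P_-)/2$. Then $|d|\le1$, $\sum\bar Pd=0$ and $\sum\bar Pd^2=\delta$. For (a), take $f=d/\delta$ and use $P_\pm\le2\bar P$. For (b), take $\tilde P=\bar P(1-d^2)/(1-\delta)$. Then
$$(1-\delta)^2\sum\tilde P^2/P_\pm=\sum\bar P(1-d^2)(1\mp d)\le1.\qquad\square$$

**Lemma 2** (strong converse with feedback; see [19]). *Suppose the first $\ell\le n$ channel uses form a fixed BEC or BSC of capacity $C$, with $\ell C\le(R-\zeta)n$ for a fixed $\zeta>0$. Then any randomized guess of $U$ from $Y^\ell$ is correct with probability $o(1)$, uniformly over encoders with feedback.*

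*Proof.* Let $W$ be the channel and $W_0$ its output law for a uniform input. Whatever the encoder does, the terms $\log_2(W(Y_i|X_i)/W_0(Y_i))$ are i.i.d. with mean $C$. Their sum exceeds $(R-\zeta/2)n$ with probability $o(1)$. Off this event, change measure to $Y^\ell\sim W_0^\ell$ independent of $U$. This bounds the probability of a correct guess by $2^{-\zeta n/2}$. $\square$

## III. Results for Erasures

By Theorems 1 and 2 of [1], the capacities with no transmitter feedback and with perfect transmitter feedback are
$$C^E(p,q)=(1-2p)^+(1-q),\qquad C_f^E(p,q)=(1-p)(1-q).$$

### A. Feedback Through a Noisy Link

**Theorem 1.** *Consider BEC($q$)-ADV($p$)-FS with $C^E(p,q)<R<C^E_f(p,q)$. There are positive constants $a,A,b,n_0$, depending only on $(p,q,R)$, such that for every $n\ge n_0$ and every link $F$,*
$$b\,(1-\overline\Delta)^{4n}\ \le\ P^*(n,R,F)\ \le\ A\,e^{-an\underline\Delta}.\tag{1}$$

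*Remark.* For a link of strength $\Delta\le1/2$, the left side is at least $be^{-6n\Delta}$. Consider a sequence of links with strengths $\Delta_n$. The capacity is $C_f^E(p,q)$ if $n\Delta_n\to\infty$, and it is $C^E(p,q)$ if $n\Delta_n$ is bounded.

*Proof.* **Converse:** Choose $\alpha\in(0,1)$ and $\epsilon\in(0,1/2)$ with
$$\alpha(1-q)<R,\qquad(1-\alpha)/2+4\epsilon\le p,$$
and put $\ell=\lceil\alpha n\rceil$. We first describe an ideal attack that ignores the budget. In it, Calvin simulates a second Alice, including her feedback.

- **Wait and Snoop:** Calvin does nothing for $\ell$ channel uses. The *record* consists of the message, Alice's private randomness, her feedback so far and Calvin's actions so far. Calvin draws a second record, with message $U'$, from the conditional law of the record given $Y^\ell$.
- **Simulate and Push:** Calvin runs a copy of the encoder from the second record, obtaining symbols $X_i'$. He feeds it $V_i'\sim F_{Y_i}$, which he can do because he snoops. At each time $i>\ell$ he sets $Z_i=0$ with probability $\epsilon$. Otherwise, he erases exactly when $X_i\ne X_i'$.

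The *cost* of a run is the number of its symbols that differ from Calvin's output, where the first $\ell$ positions are counted from its own record. Let $E$ be the event that $U\ne U'$ and both runs cost at most $pn$.

The real Calvin follows the ideal attack for as long as his budget allows, so the two attacks agree on $E$. In the ideal attack, the joint law of $Y^n$ and the two runs is unchanged when the runs are exchanged. On $E$, Bob's output equals at most one of $U$ and $U'$. Hence
$$P_e\ge P(E)/2.\tag{2}$$

To bound $P(E)$, define a reference experiment $P_0$ in which the feedback during the push phase is useless. An encoder that has just sent $x$ receives a fresh sample from the distribution that Lemma 1(b) gives for the pair $(F_x,F_0)$. We may assume $\overline\Delta<1$, since otherwise there is nothing to prove.

Under $P_0$, the two runs are conditionally i.i.d. given $Y^\ell$. They are also independent of the coins used by Calvin and the channel in the push phase. Two i.i.d. bits differ with probability at most $1/2$. So the number $D$ of push positions with $X_i\ne X_i'$ has mean at most $(n-\ell)/2$. By Markov's inequality and Lemma 2, the event
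$$E_0=\{U\ne U',\ D\le(n-\ell)/2+\epsilon n\}$$
has $P_0(E_0)\ge\epsilon-o(1)$.

Given two runs in $E_0$, with probability $1-o(1)$ both costs are at most $D+2\epsilon n\le(p-\epsilon)n$. Thus $P_0(E)\ge\epsilon/2$ for large $n$, uniformly over codes and links.

In the push phase, $Y_i\in\{X_i,0\}\cap\{X_i',0\}$. The ratio $dP_0/dP$ is therefore a product of at most $2n$ factors, each with conditional second moment at most $(1-\overline\Delta)^{-2}$ by Lemma 1(b). By Cauchy–Schwarz,
$$(\epsilon/2)^2\le P_0(E)^2\le P(E)\,(1-\overline\Delta)^{-4n}.$$
Together with (2), this gives the lower bound with $b=\epsilon^2/8$.

**Achievability:** Alice learns too little to identify the messages that Bob finds plausible. She can, however, estimate $e^{cn\underline\Delta}$ averages of his received word to constant accuracy, for a small constant $c$. The code reduces the decoding problem to that many averages.

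- **Encoder:** Alice sends her message and a stream of fresh keys with a random tree code. She stops when she estimates that Bob can list decode. She then computes a *label* of $O(1+n\underline\Delta)$ bits by hashing at many time scales. Her stopping time and label form her *class*. For the remaining time she sends a pattern assigned to that class.
- **Decoder:** Bob keeps a score for each class and selects the highest. The winning class tells him where to list decode and which label to look for.

The patterns depend on the current scores, and are chosen so that two classes cannot both finish with high scores. Alice knows the scores only approximately. A dithered rounding ensures that a small error in the scores changes only a small fraction of each pattern, however many classes there are. The full construction and proof are in Appendix A. $\square$

### B. Feedback Through Probes

A noisy link can fail by chance. The next result shows that the same law holds when Alice chooses what to read and every reading is exact.

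**Theorem 2.** *Under the hypotheses of Theorem 1, there are positive constants $a,A,b,n_0$, depending only on $(p,q,R)$, such that for $n\ge n_0$ and $0\le T\le bn$,*
$$b^{T+1}\ \le\ P^*_{\rm pr}(n,R,T)\ \le\ A\,e^{-aT}.\tag{3}$$

*Proof.* **Converse:** Use the same attack, with the probes of the simulated encoder answered from $Y$. Inequality (2) still holds. Take $b=\epsilon^2/8$, so that $2T\le\epsilon n$.

In the reference experiment $P_0$, every probe of a position after $\ell$ now receives the default answer $0$. Probes of earlier positions are answered correctly. The runs have the same independence properties as before, so $P_0(E_0)\ge\epsilon-o(1)$.

Fix two runs in $E_0$, and let $J$ be the set of at most $2T$ push positions that they probe. Given the runs, the pairs $(Z_i,Y_i)$ for $i>\ell$ are independent. The following two events are therefore independent:

- $Y_i$ equals the default answer for all $i\in J$. This has probability at least $(\epsilon/2)^{2T}$.
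- Both costs, counted outside $J$, are at most $(p-\epsilon)n$. This has probability $1-o(1)$.

Couple the true and reference experiments by using the same coins. On the first event all the default answers are correct, so the experiments coincide. If the second event also occurs, then $E$ occurs. Hence $P(E)\ge(\epsilon/2)^{2T+1}$ for large $n$, and (2) gives the claim.

**Achievability:** Alice reads each symbol independently with probability $T/(2n)$, just after it is received. This simulates a link with $n\Delta=T/2$. By the Chernoff bound, she runs out of probes with probability at most $e^{-T/6}$. Now apply Theorem 1. $\square$

## IV. Results for Bit-Flips

Theorem 3 of [1] bounds the open-loop capacity by $\overline C(p,q)$. This is $0$ for $p\ge1/4$, and otherwise
$$\overline C(p,q)=\min_{0\le\bar p\le p}\alpha\Big(1-h_2\Big(\frac{\bar p}{\alpha}\star q\Big)\Big),\qquad\alpha=1-4(p-\bar p).$$

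Let $k_q$ be the positive root of $\ln\cosh k=(1-2q)k/3$, and define $p_1$ by $(1-2q)(1-2p_1)=\tanh k_q$. Appendix B shows that $1/6\le p_1<1/3$. Put
$$C_f(p,q)=\begin{cases}1-h_2(p\star q),&p\le p_1,\\[4pt]\dfrac{1-3p}{1-3p_1}\big(1-h_2(p_1\star q)\big),&p_1<p<1/3.\end{cases}$$
For $q=0$ this is the curve of [7], [8].

Both $\overline C$ and $C_f$ follow the strictly convex curve $1-h_2(p\star q)$ and then a tangent to it. The tangents reach zero at $1/4$ and $1/3$ respectively. So $\overline C<C_f$ once $p$ exceeds the tangent point of [1], and in particular for $1/4\le p<1/3$.

### A. Rates Below $C_f(p,q)$

**Theorem 3.** *Consider BSC($q$)-ADV($p$)-FS with $\overline C(p,q)<R<C_f(p,q)$. There are positive constants $a,A,b,n_0$, depending only on $(p,q,R)$, such that for $n\ge n_0$, (1) holds for every link and (3) holds for $0\le T\le bn$.*

*Remark.* Let the link be a BSC with crossover probability $1/2-\zeta_n$. If $\zeta_n\sqrt n\to\infty$, every rate below $C_f(p,q)$ is achievable. If $\zeta_n=O(n^{-1/2})$, no rate above $\overline C(p,q)$ is. For $1/4\le p<1/3$, this threshold separates positive capacity from zero capacity.

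*Proof.* **Converse:** There are $\alpha\in(0,1)$, $\mu\in[0,1/2]$ and $\epsilon\in(0,1/2)$ with
$$\alpha(1-h_2(\mu\star q))<R,\qquad\alpha\mu+(1-\alpha)/4+5\epsilon\le p.$$
For $p\ge1/4$, take $\mu=0$ and $\alpha$ small. For $p<1/4$, start from the minimizer in $\overline C$, with $\mu=\bar p/\alpha$. Decrease $\mu$ slightly, or increase $\alpha$ slightly if $\mu=0$. This leaves slack in both inequalities, so we may also take $\alpha<1$.

Use the attack of Section III with $\ell=\lceil\alpha n\rceil$ and these changes.

- **Babble and Snoop:** Calvin flips each of the first $\ell$ bits independently with probability $\mu$.
- **Simulate and Push:** With probability $\epsilon$ he sets $Z_i=+1$. Otherwise he sends $X_i$ or $X_i'$ with equal probability.

The runs are again exchangeable, so (2) holds. In the reference experiment, a link is replaced by the distribution of Lemma 1(b) for $(F_{+1},F_{-1})$. For probes the default answer is $+1$, which is correct with conditional probability at least $\epsilon(1-q)\ge\epsilon/2$.

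Lemma 2 applies to the BSC($\mu\star q$) of the first phase. Add to $E_0$ the requirement that each record contains at most $(\alpha\mu+\epsilon)n$ flips. We still have $P_0(E_0)\ge\epsilon-o(1)$.

Given two runs in $E_0$, the push cost of each is a sum of independent indicators with mean at most $D/2+\epsilon n$. So both total costs are at most $(p-\epsilon)n$ with probability $1-o(1)$. The change of measure in Theorem 1 and the coupling in Theorem 2 now apply unchanged.

**Achievability:** Appendix A treats both channels. The bound for probes follows as in Theorem 2. $\square$

### B. Rates Above $C_f(p,q)$

**Theorem 4.** *If $R>C_f(p,q)$, every code for BSC($q$)-ADV($p$)-FS has error probability at least $1/3-o(1)$, even with perfect transmitter feedback.*

*Proof.* Take $\mu=\min(p,p_1)$ and $\alpha=(1-3p)/(1-3\mu)$. Then $\alpha\mu+(1-\alpha)/3=p$ and $\alpha(1-h_2(\mu\star q))=C_f(p,q)$. Decrease $\mu$ and then $\alpha$ slightly, so that $\alpha<1$, the first quantity is below $p$, and the second is below $R$.

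Calvin babbles as above, draws two further records independently, and simulates both. He then uses Berlekamp's three-word strategy [7]. Let $\tau=\lceil(n-\ell)/3\rceil$. He sends the majority of the three symbols until two runs have each been contradicted at least $\tau$ times. From then on he copies the run that was second to reach $\tau$.

A majority vote contradicts at most one run, so this rule is well defined and symmetric in the runs. If no switch occurs, two runs have push cost below $\tau$. If a switch occurs, the copied run has push cost $\tau$, and the run that had not reached $\tau$ has push cost at most $n-\ell-2\tau\le\tau$.

By Lemma 2 and the law of large numbers, with probability $1-o(1)$ the three messages are distinct and at least two runs cost at most $pn$. Bob fails to output the message of at least one of these two. By exchangeability, the true run is within budget and wrongly decoded with probability at least $1/3-o(1)$. $\square$

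## V. Conclusion

At any fixed rate between the open-loop converse and the closed-loop capacity, the amount of uncoded feedback needed is set by the target error probability and not by the blocklength. The constants in our two exponents do not match, and the codes are not efficient. For erasures, the bounds also separate when $\underline\Delta\ll\overline\Delta$. In particular, we have not determined the capacity for a link that cannot tell an erasure from one of the two bits.

## Appendix A: Proof of Theorems 1 and 3, Achievability

Put $L=n\underline\Delta\le n$ and $r=R\ln2$. We may assume $L>0$. No constant below depends on $n$ or $F$, and $n$ is large in terms of these constants.

**Scores:** Put $\rho=1$ for erasures and $\rho=1-2q$ for bit-flips. For $k>0$ define
$$r_k=\begin{cases}(1-p)(1-q)\ln(1+\tanh k)&\text{for erasures,}\\ k\rho(1-2p)-\ln\cosh k&\text{for bit-flips.}\end{cases}$$
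Fix $k$ and $\eta\in(0,1)$ with
$$\ln\cosh k\ge\rho k/3,\qquad r_k\ge r+10\eta.\tag{4}$$
For erasures any large $k$ will do. For bit-flips, see Appendix B.

For $x,\sigma\in[-1,1]$ and $y\in\{-1,0,1\}$, let
$$g(\sigma,y)=\ln(1+y\tanh k\sigma)=k\sigma y-|y|\ln\cosh k\sigma,$$
$$G(x,\sigma,y)=g(x,y)-g(\sigma,y).$$
Then $|g|\le2k$ and $|G|\le4k$.

Let $Q(\xi,\sigma)$ be $+1$ if $\xi\le\tanh(k\sigma)/\tanh k$, and $-1$ otherwise. For $\xi$ uniform on $[-1,1]$, this bit has mean $\tanh(k\sigma)/\tanh k$. Therefore
$$\mathbb E\,e^{G(Q(\xi,\sigma),\sigma,y)}=1\quad\text{for all }\sigma,y.\tag{5}$$

**Parameters:** Choose the following in order.

1. Let $H=\lceil8/\eta\rceil+1$, and let $\nu_0\ge1$ be an integer with $(16k+1)2^{1-\nu_0}\le\eta/2$.
2. Let $K\ge H$ be an integer with $\max(2,8k,C_0)/K\le\eta/2$. Here $C_0=C_0(k,\eta)$ is the constant in (12).
3. Let $\gamma>0$ satisfy $KHk\gamma\le\eta/2$ and $(1+24kH)^K\gamma\le\eta/4$. Put $c_1=\gamma^2/(64k^2+16k)$.
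4. Let $\beta>0$ satisfy $\beta\le8^{-\nu_0}/32$ and $2^{\nu_0+2}\beta\le\min(c_1/2,\eta/8)$.

Put $m=\lceil\beta L\rceil$. Put $\nu_1=\nu_0$ if $m\ge\log_2n$, and $\nu_1=\lfloor\frac14\log_2n\rfloor$ otherwise.

**Keys and Labels:** For each level $\nu\in\{\nu_0,\dots,\nu_1\}$, the times $\lfloor jn2^{-\nu}\rfloor$ divide the transmission into $2^\nu$ *cells*. Each cell has length at most $2n2^{-\nu}$.

After the last symbol of a level-$\nu$ cell has been received, Alice draws a uniform key $\kappa$ from the field of size $2^{8\nu+2m}$. The *tag* of the cell is $(\kappa,\sum_jw_j\kappa^j)$, where the bit string $(w_0,w_1,\dots)$ is the *subject* of the cell:

- At level $\nu_1$, the subject is the message, written with $n$ bits.
- At a level $\nu<\nu_1$, it is the concatenation of the tags of all level-$(\nu+1)$ cells that end no later than the start of this cell.

The subject of a given cell has a fixed length, which is at most $2^{4\nu+4+m}$. By counting roots of a polynomial, two different subjects give the same hash value with probability at most
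$$2^{4-4\nu-m}.\tag{6}$$

A *path* $\pi$ is a message together with values for all the keys. Its *history* $\pi^t$ consists of the message and the keys of cells that end by time $t$. The subject of a cell is determined by the history at the start of that cell. The *label* of $\pi$ at time $t$ is the concatenation of its tags for the level-$\nu_0$ cells that end by time $t$.

The number $N$ of key sequences satisfies $\log_2N\le2^{\nu_1+1}(8\nu_1+2m)$. Hence
$$2nN^2\le\exp(n4^{-\nu_1}/2).\tag{7}$$
If $m\ge\log_2 n$, this follows from the choice of $\beta$. Otherwise $\log N=O(n^{1/4}\log n)$, while $n4^{-\nu_1}\ge\sqrt n$.

Separately, divide the transmission into $K$ *chunks* ending at the times $t_j=\lfloor jn/K\rfloor$. A *class* is a chunk index $j$ together with a bit string of the length of a label at time $t_j$. The number $M$ of classes satisfies
$$M\ge H,\qquad\ln M\le O(1)+2^{\nu_0+2}\beta L\le n\eta/4.\tag{8}$$

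**Balancing Rule:** Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,\eta]$, $0\le\chi'\le1$, and $\chi'=1$ on $[2\eta,\infty)$. Then $\chi(x)\ge\max(0,x-2\eta)$. With $\lambda=2\ln H/\eta$, define on $\mathbb R^H$
$$\phi(e)=\frac1\lambda\ln\sum_{c\ne c'}\exp\big(\lambda\chi(e_c)+\lambda\chi(e_{c'})\big),\qquad\omega_c=\frac12\frac{\partial\phi}{\partial e_c}.$$
We have $\phi(0)\le\eta$, and the second derivatives of $\phi$ are bounded in terms of $\eta$.

The derivative $\partial\phi/\partial e_c$ equals $\chi'(e_c)$ times the probability that $c$ belongs to a pair drawn in proportion to the summands. Hence $0\le\omega_c\le1/2$ and $\Omega:=\sum_c\omega_c\le1$.

Now let $e\in\mathbb R^M$ have at most $H$ entries above $\eta$, and call those classes *active*. Compute the weights $\omega_c$ from any $H$ coordinates that include the active ones. The choice does not matter, and inactive classes have weight zero. There are signs $x_c$ for the active classes, and a number $\sigma\in[-1,1]$, such that
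$$\Big|\sum_c\omega_cx_c+(1-\Omega)\sigma\Big|\le\Omega/3.\tag{9}$$
To see this, consider two cases.

- If every weight is at most $2\Omega/3$, some subset has total weight in $[\Omega/3,2\Omega/3]$. Take one weight in that range if there is one, and otherwise add weights until the range is reached. Give this subset the sign $+1$ and the rest $-1$, and put $\sigma=0$.
- If some $\omega_c>2\Omega/3$, give only $c$ the sign $+1$. The signed sum is $2\omega_c-\Omega\in(0,1-\Omega]$, so $\sigma$ can cancel it.

Fix one such choice for every $e$. If $e$ has more than $H$ entries above $\eta$, declare no class active and put $\sigma=0$.

**Random Code Distribution:** Draw independent variables $\xi_i(c)$ and $\xi_i(\pi^{i-1})$, uniform on $[-1,1]$, for every time $i$, class $c$ and history $\pi^{i-1}$. They form the public codebook.

Given a received word $y$, define vectors $e(j)\in\mathbb R^M$ recursively, starting from $e(0)=0$. Suppose chunk $j$ has length $B$. Give its positions $i$, in order, the dithers $\theta_i=0,1/B,\dots,(B-1)/B$, and set
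$$e^{[i]}_c=\max\{\eta,\ \lfloor Ke_c(j-1)+\theta_i\rfloor/K\}.\tag{10}$$
Apply the balancing rule to $e^{[i]}$. This gives a number $\sigma_i$ and signs $x_{c,i}$ for the active classes.

For an inactive class, put $x_{c,i}=Q(\xi_i(c),\sigma_i)$ if its chunk index is less than $j$, and $x_{c,i}=\sigma_i$ otherwise. Then set
$$e_c(j)=e_c(j-1)+\frac1n\sum_{i\in\text{chunk }j}G(x_{c,i},\sigma_i,y_i).$$
A class with chunk index $j$ thus has $e_c=0$ until time $t_j$.

For a path $\pi$, define
$$x_{\pi,i}=Q(\xi_i(\pi^{i-1}),\sigma_i),\qquad\Lambda_\pi(t)=\frac1n\sum_{i\le t}G(x_{\pi,i},\sigma_i,y_i).$$
The value $\Lambda_\pi(t)$ depends on $y$ only through $y^t$. The *gain* of $\pi$ on a cell is the increase of $\Lambda_\pi$ across that cell.

**Encoding:** Given $X_i$, the output $Y_i$ takes one of two values $y^+,y^-$. These are $X_i,0$ for erasures and $+1,-1$ for bit-flips. Let $f$ be given by Lemma 1(a) for $(F_{y^+},F_{y^-})$. For any function $\psi$, Alice has the following unbiased estimate of $\psi(Y_i)$:
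$$\frac{\psi(y^+)+\psi(y^-)}2+f(V_i)\,\frac{\psi(y^+)-\psi(y^-)}2.\tag{11}$$

Alice runs the recursion above with each term $G(\cdot,\cdot,y_i)$ replaced by its estimate (11). This gives her own versions $\hat e$, $\hat\sigma_i$ and $\hat x_{c,i}$. For her true path $\pi$, it also gives $\hat x_{\pi,i}$ and $\hat\Lambda_\pi$.

She sends $\hat x_{\pi,i}$ until the first chunk end $t_j$ with $\hat\Lambda_\pi(t_j)\ge r+3\eta$. Her class $c^*$ consists of $j$ and her label at time $t_j$. After $t_j$ she sends $\hat x_{c^*,i}$. For the analysis, she keeps drawing keys and updating her estimates until time $n$.

**Decoding:** Bob selects a class that maximizes $e_c(K)$. Let $j$ be its chunk index. He outputs the message of any path $\pi'$ with $\Lambda_{\pi'}(t_j)\ge r+2\eta$ whose label at time $t_j$ matches the class. If there is no such path, he outputs an arbitrary message.

**List Decoding:** Call a class *heavy* for $y$ if $e_c(j)>\eta/2$ for some $j$.

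**Lemma 3.** *There is a codebook with the following properties for every $y$.*

*(a) At most $H-2$ classes are heavy.*

*(b) At most $H$ messages have a path with $\max_t\Lambda_\pi(t)\ge r+\eta$.*

*(c) For every message and every level-$\nu$ cell, at most $8\cdot4^\nu$ histories at the start of the cell carry that message and extend to a path with gain at least $4^{-\nu}$ on the cell.*

*Proof.* Fix $y$.

(a) Reveal the variables $\xi_i(c)$ in time order. The values $\sigma_i$ in a chunk depend only on earlier chunks. A class is inactive until the first chunk end at which $e_c>\eta/2$, because $1/K\le\eta/4$. Stop the process $\exp(ne_c(j))$ at that chunk end.

By (5) and conditional independence, the product of the stopped processes of any $H-1$ classes is a martingale with mean one. All these classes are therefore heavy with probability at most $e^{-(H-1)n\eta/2}$. By (8), a union bound over sets of classes gives at most $e^{-(H-1)n\eta/4}\le e^{-2n}$.

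For (b) and (c), condition on all the $\xi_i(c)$, which fixes every $\sigma_i$. We use the fact that if independent events have probabilities summing to $z$, then at least $h$ of them occur with probability at most $z^h$.

(b) By (5) and Markov's inequality, a given message qualifies with probability at most $nNe^{-n(r+\eta)}$. Different messages use disjoint codebook entries. There are at most $2e^{nr}$ messages, so by (7) and $4^{-\nu_1}\le\eta$ the probabilities sum to at most $e^{-n\eta/2}$. Thus (b) fails with probability at most $e^{-4n}$.

(c) A given history qualifies with probability at most $N\exp(-n4^{-\nu})$. Different histories use disjoint codebook entries inside the cell. By (7), the probabilities sum to at most $\exp(-n4^{-\nu}/2)$. So (c) fails for a given message and cell with probability at most $e^{-4n}$.

There are at most $3^n$ words $y$, $2^n$ messages and $n$ cells. The total failure probability is $o(1)$. $\square$

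Fix such a codebook from now on.

**List Refinement:** The next lemma shows that the label identifies the message, even when the length of the label does not grow with $n$.

**Lemma 4.** *For any message and any strategy of Calvin, the following holds with probability at least $1-128H2^{-m}$. For every time $t$, every path $\pi'$ with a wrong message and $\Lambda_{\pi'}(t)\ge r+2\eta$ has a label at time $t$ different from Alice's.*

*Proof.* For each level-$\nu$ cell, form a list of histories at its start. Include those that extend to a path which has reached $\Lambda\ge r+\eta$ by the start of the cell and gains at least $4^{-\nu}$ on it. By Lemma 3, the list has at most $8H4^\nu$ members.

This list and Alice's subject are both determined before she draws the key of the cell. Call it a *collision* if some member has a subject different from hers but the same hash value under her key. By (6), the probability of any collision is at most
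$$\sum_{\nu\ge1}2^\nu\cdot8H4^\nu\cdot2^{4-4\nu-m}=128H2^{-m}.$$

Assume there is no collision, and fix $\pi'$ and $t$ as in the statement. Let $\tau_{\nu_1+1}$ be the first time at which $\Lambda_{\pi'}\ge r+\eta$. For $\nu=\nu_1,\dots,\nu_0$ in turn, we find a level-$\nu$ cell on which the tag of $\pi'$ differs from Alice's. Its end $\tau_\nu$ will satisfy $\tau_{\nu+1}\le\tau_\nu\le t$ and
$$\Lambda_{\pi'}(\tau_\nu)\le B_\nu:=r+\eta+\frac{4k}n+(16k+1)\sum_{\nu'=\nu}^{\nu_1}2^{-\nu'}.$$
This bound holds at $\nu=\nu_1+1$, where the sum is empty. Also $B_\nu<r+2\eta$ by the choice of $\nu_0$.

Suppose $\tau_{\nu+1}$ has been found. Any part of a level-$\nu$ cell contributes at most $8k2^{-\nu}$ to $\Lambda_{\pi'}$. Any collection of level-$\nu$ cells with gains below $4^{-\nu}$ contributes at most $2^{-\nu}$ in total.

If every whole cell between $\tau_{\nu+1}$ and $t$ had gain below $4^{-\nu}$, we would get $\Lambda_{\pi'}(t)\le B_\nu$, a contradiction. Take the first whole cell with gain at least $4^{-\nu}$, and let $\tau_\nu$ be its end. The same count gives $\Lambda_{\pi'}(\tau_\nu)\le B_\nu$.

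The history of $\pi'$ at the start of this cell belongs to the list of the cell. Its subject differs from Alice's, because it contains either the wrong message or the differing tag from time $\tau_{\nu+1}$. If the two keys differ, so do the tags. If the keys agree, the hash values differ, since there is no collision.

At level $\nu_0$, the differing tag is part of the label at time $t$. $\square$

**Separation of Classes:** Call $y$ *regular* if every interval $I$ of positions satisfies
$$\Big|\sum_{i\in I}y_i\Big|\le\rho\sum_{i\in I}|y_i|+\gamma n.$$
Let $s(j)=\frac1n\sum_{i\le t_j}g(\sigma_i,y_i)$.

**Lemma 5.** *If $y$ is regular, then $s(K)\le\eta$, and $2s(K)+e_c(K)+e_{c'}(K)\le6\eta$ for all classes $c\ne c'$.*

*Proof.* Fix a set $S$ of $H$ classes that contains every heavy class. It contains at least two classes that are not heavy, and only heavy classes are ever active. Put $\Psi_j=2s(j)+\phi(e(j)|_S)$.

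Over one chunk, each coordinate of $e$ moves by at most $8k/K$. The rounding in (10) moves a coordinate by at most $1/K$, and raising a coordinate to $\eta$ changes no weight. Let $\omega_{c,i}$ be the weights of $e^{[i]}$. Taylor's theorem gives
$$\Psi_j-\Psi_{j-1}\le\frac2n\sum_{i\in\text{chunk }j}\Big[g(\sigma_i,y_i)+\sum_{c\in S}\omega_{c,i}\,G(x_{c,i},\sigma_i,y_i)\Big]+\frac{C_0}{K^2}.\tag{12}$$
The constant $C_0$ depends only on $k$, $H$ and the second derivatives of $\phi$.

Within a chunk, each heavy coordinate of $e^{[i]}$ changes at most once, and all other coordinates equal $\eta$. So the chunk splits into at most $H$ intervals on which $e^{[i]}$ is constant.

On such an interval $I$, the bracket in (12) equals $(1-\Omega)g(\sigma,y_i)+\sum_c\omega_cg(x_c,y_i)$. By (9), its sum over $I$ is at most
$$\frac{k\Omega}3\Big|\sum_{i\in I}y_i\Big|-\Omega\ln\cosh k\sum_{i\in I}|y_i|.$$
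By (4) and regularity, this is at most $k\gamma n/3$. Therefore
$$\Psi_K\le\eta+\tfrac23KHk\gamma+C_0/K\le2\eta.$$

Finally, for any two distinct classes,
$$\phi(e(K)|_S)\ge\chi(e_c(K))+\chi(e_{c'}(K)).$$
Indeed, a class outside $S$ has $\chi=0$ and can be replaced by an unused non-heavy member of $S$. Both claims now follow from $\chi(x)\ge\max(0,x-2\eta)$. $\square$

**Estimation Bounds:** Alice estimates $M+1$ sequences of terms. These are $G(\hat x_{c,i},\hat\sigma_i,Y_i)$ for each class, and $G(\hat x_{\pi,i},\hat\sigma_i,Y_i)$ for her path. The first two arguments are fixed before $V_i$ is drawn, so the estimation errors in each sequence are martingale differences. By Lemma 1(a), they are bounded by $8k/\underline\Delta$ and have conditional variance at most $32k^2/\underline\Delta$.

Freedman's inequality [18] concerns a martingale started at zero, with differences bounded by $B$ and total conditional variance at most $v$. It states that the martingale ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2v+2Bx))$.

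Let $E_{\rm est}$ be the event that all partial sums of all $M+1$ error sequences are at most $\gamma n$ in absolute value. By Freedman's inequality and (8),
$$P(E_{\rm est}^c)\le2(M+1)e^{-c_1L}=O(e^{-c_1L/2}).\tag{13}$$

Call position $i$ *mismatched* if $\hat e^{[i]}\ne e^{[i]}$. At every other position, Alice and Bob compute the same $\sigma_i$ and the same symbols for all classes and paths.

**Lemma 6.** *On $E_{\rm est}$, the fraction $z$ of mismatched positions satisfies $\gamma+8kz\le\eta/4$. Moreover, $|\hat\Lambda_\pi(t)-\Lambda_\pi(t)|\le\eta/4$ for all $t$.*

*Proof.* Let $nz_j$ be the number of mismatches in the first $j$ chunks, and put $d_j=\gamma+8kz_j$. Since $|G|\le4k$, we have $\|\hat e(j)-e(j)\|_\infty\le d_j$.

Suppose $d_j\le\eta/4$. In chunk $j+1$, both parties then obtain the value $\eta$ in (10) for every non-heavy class.

For a heavy class, the dithers at which the two roundings differ lie in an arc of length at most $Kd_j$ modulo one. The chunk has at most $2n/K$ positions, with equally spaced dithers. So this class causes at most $2nd_j+1\le3nd_j$ mismatches.

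By Lemma 3(a), $d_{j+1}\le(1+24kH)d_j$. Since $d_0=\gamma$, induction and the choice of $\gamma$ give $d_K\le\eta/4$. The error in $\hat\Lambda_\pi$ is at most $\gamma+8kz_K$ for the same reason as the error in $\hat e$. $\square$

**Success of Unique Decoding:** Let $E_{\rm ch}$ be the event that $Y^n$ is regular and
$$\frac1n\sum_{i=1}^ng(X_i,Y_i)\ge r+9\eta.\tag{14}$$

For erasures, every word is regular. Also $g(X_i,Y_i)=|Y_i|\ln(1+\tanh k)$, the conditional mean of $|Y_i|$ is $(1-q)|Z_i|$, and $\sum|Z_i|\ge(1-p)n$.

For bit-flips, $Y_i-\rho Z_i$ and $X_i(Y_i-\rho Z_i)$ are bounded martingale differences, and $\sum X_iZ_i\ge(1-2p)n$.

In both cases, (4) and the maximal form of Azuma's inequality give $P(E_{\rm ch}^c)=O(e^{-c_2n})$ for a constant $c_2>0$.

Assume that $E_{\rm ch}$, $E_{\rm est}$ and the conclusion of Lemma 4 all hold. We show that Bob decodes correctly.

First, Alice stops. Otherwise $\Lambda_\pi(n)\le r+4\eta$ by Lemma 6. By Lemmas 5 and 6, the left side of (14) would then be at most $s(K)+\Lambda_\pi(n)+4kz<r+6\eta$, a contradiction.

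Let $t_j$ be her stopping time. The function $\Lambda_\pi$ changes by at most $8k/K\le\eta/2$ over a chunk, so Lemma 6 gives
$$r+2\eta\le\Lambda_\pi(t_j)\le r+4\eta.$$

Outside the mismatched positions, $X_i=x_{\pi,i}$ up to $t_j$ and $X_i=x_{c^*,i}$ afterwards. Thus (14) implies
$$r+9\eta\le s(K)+\Lambda_\pi(t_j)+e_{c^*}(K)+4kz,$$
and hence $s(K)+e_{c^*}(K)>4\eta$. By Lemma 5, every other class has $s(K)+e_c(K)<2\eta$. So Bob selects $c^*$.

Alice's path passes Bob's final test, and by Lemma 4 no path with a wrong message does. For every message and every strategy of Calvin, the error probability is therefore at most
$$128H2^{-\beta L}+O(e^{-c_1L/2})+O(e^{-c_2n})\le Ae^{-aL},$$
where the last step uses $L\le n$. $\square$

## Appendix B: Form of $C_f(p,q)$

Let $\rho=1-2q$. The function $(\ln\cosh k)/k$ increases strictly from $0$ to $1$. So $k_q$ exists and is unique, and $\ln\cosh k\ge\rho k/3$ for every $k\ge k_q$.

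Since $\tanh$ is increasing and concave on $[0,\infty)$,
$$\tfrac12k\tanh k\le\ln\cosh k<k\tanh k.$$
At $k=k_q$ this gives $\rho/3<\tanh k_q\le2\rho/3$, which is $1/6\le p_1<1/3$.

It remains to find $k\ge k_q$ with $r_k=C_f(p,q)\ln2$. We use the identities
$$1-2(p\star q)=\rho(1-2p),\qquad\Big(1-h_2\Big(\frac{1-\tanh k}2\Big)\Big)\ln2=k\tanh k-\ln\cosh k.$$

For $p\le p_1$, define $k$ by $\tanh k=\rho(1-2p)$. Then $k\ge k_q$ and $r_k=(1-h_2(p\star q))\ln2$.

For $p>p_1$, take $k=k_q$. Then $r_k=\frac23\rho k_q(1-3p)$. This linear function of $p$ vanishes at $1/3$. At $p_1$ it has the same value and slope as $(1-h_2(p\star q))\ln2$, so it equals $C_f(p,q)\ln2$.

In both cases, (4) can be met for every $R<C_f(p,q)$. $\square$
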